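\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\X{{\mathcal X}}
\def\H{{\mathcal H}}
\def\W{{\mathcal W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}_T}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{Online Agnostic Boosting with Optimal Oracle Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online agnostic boosting starts from a weak learner that collects a $\gamma$-fraction of the best expert's gain, up to an additive term $R$, and produces a learner that competes with the best expert itself. The booster of Brukhim, Chen, Hazan and Moran calls the weak learner $N$ times in each of $T$ rounds and has regret $R/\gamma+O(T/(\gamma\sqrt N))$. Under the same assumption, and with $N$ calls per round in expectation, we obtain regret
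\[
\frac{R}{\gamma}+O\Bigl(\frac1\gamma\Bigl(\frac{RT^2}{N}\Bigr)^{1/3}+\frac{T}{\gamma^2N}\Bigr).
\]
Over a long horizon, the number of calls per round needed for average regret $\eps$ thus falls from $1/(\gamma^2\eps^2)$ to $1/(\gamma^2\eps)$.

We also prove that for $\gamma\le 1/2$ and $R\ge\sqrt T$ all three terms are necessary, up to a universal constant, for black-box boosters that do not replay examples. The algorithm evaluates its vote by a race between random walks and trains on a random subset of the rounds. The lower bound rests on an inequality for three coins with equally spaced biases.
\end{abstract}

\section{Introduction}

A boosting algorithm builds an accurate predictor out of calls to an inaccurate one. In online classification this was first achieved for realizable sequences \cite{chen,bkl}. Brukhim, Chen, Hazan and Moran \cite{bchm} then gave a booster for arbitrary sequences, by a reduction to online convex optimization. They asked for better upper bounds, and for lower bounds in terms of the natural parameters of the problem.

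This work answers both questions for the trade-off between regret and the number of calls to the weak learner.

\paragraph{Why Count Calls?}
A booster typically spends almost all of its time inside the weak learner. The algorithm of \cite{bchm} keeps $N$ copies of the weak learner and calls all of them in every round, so the number of copies and the number of calls per round coincide. Separating these two quantities gives a polynomial saving. The accuracy of a large vote can be had while reading few of the voters on average, and the voters need not be trained in every round.

\subsection{Main Results}

\paragraph{The Weak Learning Assumption.}
We work in the model of \cite{bchm}. In round $t$ an adversary, which may be randomized and may react to earlier predictions, fixes an example $(x_t,y_t)\in\X\times\{\pm1\}$. The learner sees $x_t$, predicts $\hat y_t\in\{\pm1\}$, and then sees $y_t$. Its regret with respect to a class $\H\subseteq\{\pm1\}^\X$ is
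\[
\Reg=\sup_{h\in\H}\ \E\Bigl[\sum_{t=1}^T\bigl(h(x_t)-\hat y_t\bigr)y_t\Bigr].
\]
On a fixed sequence, this is the expected regret to the best expert in hindsight.

\begin{definition}[Agnostic Weak Online Learner \cite{bchm}]\label{def:awol}
Let $\gamma\in(0,1]$ and $R>0$. A randomized online algorithm $\W$ with predictions $\W(x_t)\in\{\pm1\}$ is a $(\gamma,T)$-\textbf{AWOL} for $\H$ with regret $R$ if, for every adversary and every $h\in\H$,
\[
\E\Bigl[\sum_{t=1}^T\bigl(\gamma h(x_t)-\W(x_t)\bigr)y_t\Bigr]\le R.
\]
\end{definition}

The guarantee also holds when the adversary stops early, since it can fill the remaining rounds with uniformly random labels, which contribute zero in expectation. A \emph{call} consists of one prediction by one copy of $\W$, together with the label that this copy then receives.

\begin{theorem}[Boosting with Fewer Calls]\label{thm:main}
Let $\W$ be a $(\gamma,T)$-AWOL for $\H$ with regret $R$. For every integer $N\ge1$ there is a booster that makes at most $N$ calls in expectation in each round and satisfies
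\[
\Reg\le\frac R\gamma+\frac7\gamma\Bigl(\frac{RT^2}{N}\Bigr)^{1/3}+\frac{9T}{\gamma^2N}.
\]
\end{theorem}

The bound of \cite{bchm} is $R/\gamma+O(T/(\gamma\sqrt N))$. Since $(RT^2/N)^{1/3}=R^{1/3}(T/\sqrt N)^{2/3}$, Theorem~\ref{thm:main} is of smaller order whenever $\gamma^{-2}\ll N\ll T^2/R^2$. This is the whole range in which the earlier bound is nontrivial and not already $O(R/\gamma)$. For example, take $\gamma$ constant, $R=\sqrt T$ and $N=T^{1/4}$. The regret then improves from $T^{7/8}$ to $T^{3/4}$.

Equivalently, for $\eps\in[3R/(\gamma T),1]$, regret $\eps T$ is attained with
\[
N=O\Bigl(\frac1{\gamma^2\eps}+\frac{R}{\gamma^3\eps^3T}\Bigr)
\]
calls per round. The second term vanishes as $T$ grows if $R=o(T)$. The booster stores $O(1/(\gamma^2\eps^2))$ copies of $\W$, as does that of \cite{bchm}.

\paragraph{Optimality.}
Our lower bound concerns \emph{black-box boosters}, defined in Section~\ref{sec:lower}. Such a booster may keep any number of copies, query them adaptively on the current instance, and use arbitrary rules for predicting and relabeling. It gives each copy at most one training example per round.

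\begin{theorem}[Lower Bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\gamma\le1/2$, $R\ge\sqrt T$ and $N\ge1$. For every black-box booster that makes at most $NT$ calls in expectation, there are a class $\H$, a $(\gamma,T)$-AWOL for $\H$ with regret $R$, and a fixed sequence of examples on which
\[
\Reg\ge c\,\min\Bigl\{T,\ \frac R\gamma+\frac1\gamma\Bigl(\frac{RT^2}{N}\Bigr)^{1/3}+\frac{T}{\gamma^2N}\Bigr\}.
\]
\end{theorem}

The proof also shows that it is essential to spread the calls unevenly over the rounds: a booster that never makes more than $N$ calls in a round cannot improve the order of the bound in \cite{bchm}.

We give two extensions. If the weak learner's prediction can be resampled, then a single copy suffices for the rate in Theorem~\ref{thm:main}. If the weak learner has regret $\sqrt{dn}$ for every horizon $n$, then the middle term improves to $(dT^3/N)^{1/4}/\gamma$, which is again optimal once $d$ is at least logarithmic.

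\subsection{Related Work}

The closest work is \cite{bchm}, and our training step is their relabeling procedure. Its extensions to online convex optimization \cite{hs} and to multiclass prediction \cite{rt} retain the dependence $T/\sqrt N$. Online gradient boosting \cite{ogb} has a $T/N$ term for smooth losses, which does not give a bound of that order on classification regret. For realizable online boosting, optimal bounds are due to Beygelzimer, Kale and Luo \cite{bkl}. We borrow from them the idea of a weak learner that is uninformative at first, which gives the term $R/\gamma$ in Theorem~\ref{thm:lower}. Recent progress on agnostic boosting \cite{revisit,chp} concerns sample complexity and running time in the statistical setting.

Okoroafor, Kleinberg and Kim \cite{okk} obtain online omniprediction from a single online learner, and Noarov and Roth \cite{nr} give a single-learner booster for probabilistic forecasting. Their oracles are stronger than that of Definition~\ref{def:awol}. They output a real number, and the feedback they receive may depend on that number. For a binary weak learner such feedback is impossible: the labels $y_t=-\W(x_t)$ would force $R\ge(1-\gamma)T$. If the \emph{mean} of the weak prediction were visible, one call per round would suffice, by the reduction from constrained to unconstrained online learning \cite{co,cut}. Theorem~\ref{thm:lower} determines the cost of seeing only samples.

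A procedure that turns coins of unknown bias into a coin of a related bias is called a Bernoulli factory \cite{ko,np}. Huber \cite{huber16} showed that multiplying a bias by $C$, under the promise that the product is at most $1-\eps$, costs on the order of $C/\eps$ flips. Our vote is an approximate factory for a clipped linear function and needs no promise. It combines gambler's ruin walks, used for linear factories in \cite{huber17}, with the Bernoulli race of \cite{dhkn}. Sampling the voters of a boosted classifier to save prediction time appears in \cite{reyzin}.

\subsection{Organization}
Section~\ref{sec:upper} presents the booster and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:ext} states the two extensions, whose proofs are in the Appendix.

\section{Agnostic Online Boosting with Few Calls}\label{sec:upper}

Subsection~\ref{sec:alg} describes the algorithm and bounds its regret for general parameters. Subsection~\ref{sec:tune} chooses the parameters. We write $\clip(v)=\max\{-1,\min\{1,v\}\}$.

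\subsection{Online Agnostic Boosting with a Sampled Vote}\label{sec:alg}

Algorithm~\ref{alg:boost} has three parameters: the number $M$ of independent copies $\W_1,\dots,\W_M$, a training probability $\rho\in(0,1]$, and an integer $L\ge1$. We denote by $w^i_t$ the prediction of $\W_i$ on $x_t$. The booster calls $\W_i$ only when it first needs $w_t^i$, and keeps the answer for the rest of the round. A copy that is not called does not see $x_t$. Thus every copy follows the ordinary online protocol on a subsequence of the rounds.

\begin{algorithm}[H]
\caption{Online Agnostic Boosting with a Sampled Vote}\label{alg:boost}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$. Compute $\hat y_t$ by Algorithm~\ref{alg:race}, answering each request for a sample with $w_t^I$ for a fresh uniform index $I\in[M]$.
\STATE Receive $y_t$. Draw $\xi_t\sim\mathrm{Bernoulli}(\rho)$.
\IF{$\xi_t=1$}
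\STATE Obtain $w_t^1,\dots,w_t^M$ and compute $p_t^1,\dots,p_t^M$ by Equation~\eqref{eq:ogd}.
\STATE Give each $\W_i$ an independent random label in $\{\pm1\}$ with mean $p_t^iy_t$.
\ELSE
\STATE Give each copy called in this round an independent uniformly random label.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Relabeling Weights.}
Following \cite{bchm}, the weights come from online gradient descent run across the copies. With $\eta=\gamma/(4\sqrt M)$, set
\begin{equation}\label{eq:ogd}
g_t^i=\frac{w_t^iy_t}{\gamma}-1,\qquad p_t^1=\frac12,\qquad p_t^{i+1}=\mathrm{Proj}_{[0,1]}\bigl(p_t^i-\eta g_t^i\bigr).
\end{equation}
Note that $p_t^i$ depends only on $y_t$ and $w_t^1,\dots,w_t^{i-1}$. For any $p\in[0,1]$ we have $(p_t^{i+1}-p)^2\le(p_t^i-p)^2-2\eta g_t^i(p_t^i-p)+4\eta^2/\gamma^2$. Summing over $i$ gives
\begin{equation}\label{eq:ogdregret}
\sum_{i=1}^M(p_t^i-p)g_t^i\le\frac1{8\eta}+\frac{2\eta M}{\gamma^2}=\frac{\sqrt M}{\gamma}.
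\end{equation}

\paragraph{The Race.}
Given independent samples in $\{\pm1\}$ with unknown mean $\mu$, we need a random sign whose mean is within $\eps$ of $\clip(\mu/\gamma)$. Estimating $\mu/\gamma$ to this accuracy would take about $1/(\gamma\eps)^2$ samples. Algorithm~\ref{alg:race} produces the sign without forming an estimate.

\begin{algorithm}[H]
\caption{Random Walk Race}\label{alg:race}
\begin{algorithmic}[1]
\LOOP
\STATE Draw a uniform sign $s\in\{\pm1\}$ and set $S=0$.
\REPEAT
\STATE With probability $\gamma/(1+\gamma)$ add $1$ to $S$. Otherwise request a sample $w$ and add $sw$ to $S$.
\UNTIL{$S\le0$ or $S=L$}
\STATE If $S=L$, output $s$ and halt.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Regret Bound]\label{prop:upper}
In each round, conditionally on the past, Algorithm~\ref{alg:boost} makes at most $\rho M+2L/\gamma$ calls in expectation. Its regret satisfies
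\[
\Reg\le\frac{R}{\rho\gamma}+\frac{T}{\gamma\sqrt M}+\frac{T}{\gamma L}.
\]
\end{proposition}

\begin{proof}
We compare the prediction with the full vote, and then the full vote with an expert $h\in\H$. The two lemmas used along the way are proved afterwards.

Draw the internal randomness of all copies in advance. Then $w_t^i$, the answer that $\W_i$ would give in round $t$, is defined whether or not $\W_i$ is called, and so is $p_t^i$. Put
\[
v_t=\frac{y_t}{\gamma M}\sum_{i=1}^Mw_t^i,\qquad b_t=h(x_t)y_t.
\]
Condition on the past, on $(x_t,y_t)$ and on all $w_t^i$. The samples given to the race are then i.i.d.\ with mean $\gamma y_tv_t$. Lemma~\ref{lem:race} gives the bound on the number of calls, and also
\begin{equation}\label{eq:vote}
\E[\hat y_ty_t]\ge\E[\clip(v_t)]-\frac1{\gamma L}.
\end{equation}
Taking $p\in\{0,1\}$ in \eqref{eq:ogdregret} yields
\[
\frac1M\sum_{i=1}^Mp_t^ig_t^i\le\min\{0,v_t-1\}+\frac1{\gamma\sqrt M}\le\clip(v_t)-1+\frac1{\gamma\sqrt M}.
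\]
Since $b_t\le1$ and $p_t^i\le1$, we also have $b_t-1\le\frac1M\sum_ip_t^i(b_t-1)$. Together these give
\begin{equation}\label{eq:pathwise}
b_t-\clip(v_t)\le\frac1M\sum_{i=1}^Mp_t^iy_t\Bigl(h(x_t)-\frac{w_t^i}\gamma\Bigr)+\frac1{\gamma\sqrt M}.
\end{equation}
Sum over $t$ and take expectations. By Lemma~\ref{lem:weak}, the first term on the right contributes at most $R/(\rho\gamma)$. Combining this with \eqref{eq:vote} completes the proof.
\end{proof}

\begin{lemma}\label{lem:race}
For every $\mu\in[-1,1]$, Algorithm~\ref{alg:race} run on i.i.d.\ samples of mean $\mu$ takes at most $2L/\gamma$ steps in expectation. Its output $\hat y$ satisfies $|\E[\hat y]-\clip(\mu/\gamma)|\le1/(\gamma L)$.
\end{lemma}

\begin{proof}
Consider a walk started at $0$ whose steps are i.i.d.\ signs with mean $m\in(-1,1)$. Let $e_j(m)$ be the probability that its first step is upward and that it reaches $j\ge1$ before returning to $0$. With $r=(1-m)/(1+m)$, the gambler's ruin formula gives
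\[
e_j(m)=\frac{1+m}{2(1+r+\dots+r^{j-1})}.
\]
For $m\le0$ this is at most $1/(2j)$. For $m\ne0$ it equals $m/(1-r^j)$, which implies $e_j(m)-e_j(-m)=m$. Therefore
\begin{equation}\label{eq:ruin}
0\le e_j(m)-\max\{m,0\}\le\frac1{2j}.
\end{equation}

Now stop the walk as in the algorithm, and fix $0<j<L$. The walk reaches $j$ with probability $e_j(m)$. From $j$, it stops before returning to $j$ with probability
\[
e_j(-m)+e_{L-j}(m)\ge e_j(-m)+m=e_j(m).
\]
So the expected number of visits to $j$ is at most $1$, and the expected number of steps is at most $1+(L-1)=L$. This bound and \eqref{eq:ruin} also hold for $m=1$, where $e_j(1)=1$.

In a trial with sign $s$, the steps have mean $m_s=(\gamma+s\mu)/(1+\gamma)\in(-1,1]$. Write $a_s=\max\{m_s,0\}$ and $e_L(m_s)=a_s+\Delta_s$, so that $0\le\Delta_s\le1/(2L)$. Checking the cases $|\mu|\le\gamma$ and $|\mu|>\gamma$ separately, we find
\[
a_1+a_{-1}\ge\frac{2\gamma}{1+\gamma}\ge\gamma,\qquad \frac{a_1-a_{-1}}{a_1+a_{-1}}=\clip(\mu/\gamma)=:f.
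\]
Each trial halts the algorithm with probability at least $\gamma/2$, so Wald's identity bounds the expected total number of steps by $2L/\gamma$. The output is $s$ with probability proportional to $e_L(m_s)$. Hence
\[
|\E[\hat y]-f|=\frac{|(1-f)\Delta_1-(1+f)\Delta_{-1}|}{e_L(m_1)+e_L(m_{-1})}\le\frac1{\gamma L}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weak}
For every $i\in[M]$ and $h\in\H$, we have $\rho\,\E\bigl[\sum_tp_t^iy_t(\gamma h(x_t)-w_t^i)\bigr]\le R$.
\end{lemma}

\begin{proof}
We first check that the environment, the booster and the other copies together form a legal adversary for $\W_i$. That is, the label given to $\W_i$ can be fixed before $\W_i$ answers.

The coin $\xi_t$ may be drawn at the start of the round, and the order in which distinct copies are called does not affect their answers. If $\xi_t=1$, the adversary calls $\W_1,\dots,\W_{i-1}$, computes $p_t^i$, draws the label, and presents the example to $\W_i$. It then simulates the rest of the round, including the race. If $\xi_t=0$, it draws a uniform label and runs the race, presenting the example if the index $i$ comes up.

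Let $z_t^i$ be the label, with $z_t^i=0$ if $\W_i$ is not called. At most $T$ examples are presented, so Definition~\ref{def:awol} gives $\E[\sum_tz_t^i(\gamma h(x_t)-w_t^i)]\le R$. Conditionally on $x_t,y_t,w_t^1,\dots,w_t^M$, the mean of $z_t^i$ is $\rho\,p_t^iy_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:tune}

If $\gamma^2N\le9$, random guessing makes no calls and has regret at most $T\le 9T/(\gamma^2N)$. Otherwise let $K=\lfloor N/2\rfloor\ge N/3$ and $B=\min\{(NT/R)^{2/3},\gamma^2N^2\}$, and choose
\begin{equation}\label{eq:params}
L=\lfloor\gamma N/4\rfloor\ge\gamma N/8,\qquad M=\max\{K,\lceil B\rceil\},\qquad\rho=K/M.
\end{equation}
The expected number of calls per round is at most $K+2L/\gamma\le N$.

Write $Q=(RT^2/N)^{1/3}$. If $M=K$, then $R/\rho=R$. If $M>K$, then $B>1$ and $M\le2B$, so $R/\rho\le6RB/N\le6Q$. In both cases $T/\sqrt M\le Q+T/(\gamma N)$ and $T/L\le8T/(\gamma N)$. The theorem follows from Proposition~\ref{prop:upper}.\qed

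\paragraph{A Deterministic Total Budget.}
The number of calls in a round is at most $M$ and has conditional mean at most $N$, so its conditional variance is at most $MN$. By Chebyshev's inequality for martingales, the total exceeds $2NT$ with probability at most $M/(NT)$. Switching to random guessing when the budget $2NT$ would be exceeded therefore adds at most $2M/N\le1/\rho$ to the regret. When $R\ge\gamma$, this at most doubles the bound of Proposition~\ref{prop:upper}.

\section{Lower Bound via Masked Weak Learners}\label{sec:lower}

A \emph{black-box booster} knows $\gamma$, $T$ and $R$, and has access to $\H$ only through copies $\W_1,\W_2,\dots$ of the weak learner. In round $t$ it may adaptively query copies on $x_t$, both before it predicts and after it sees $y_t$. At the end of the round it gives each queried copy at most one label for $x_t$, chosen in any way. We even let it query one copy several times in a round and receive independent answers. Each query counts as a call, and the expected total number of calls must be at most $NT$ on every instance. Algorithm~\ref{alg:boost} and the booster of \cite{bchm} are of this form.

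Subsection~\ref{sec:hard} constructs the hard instances and Subsection~\ref{sec:lowerproof} derives the theorem. Subsection~\ref{sec:coins} proves the estimates for a single round. Throughout, $\gamma\le1/2$.

\subsection{The Hard Instances}\label{sec:hard}

Let $\X=[T]$ and $x_t=t$, and fix $0<\eps\le10^{-3}$. We draw i.i.d.\ triples $(u_t,y_t,h_t)$ from one of the two laws below. Each row lists a value of $(u,y)$, its probability, and the conditional mean $\bar h=\E[h\mid u,y]$ of the sign $h$.
\[
\begin{array}{cccc}
\multicolumn{4}{c}{\text{Law A}}\\
u&y&\text{prob.}&\bar h\\\hline
1&+1&9/14&1\\
1-\eps&-1&4/14&1-\eps\\
1-2\eps&+1&1/14&1-2\eps\\
\\ \\
\end{array}
\qquad\qquad
\begin{array}{cccc}
\multicolumn{4}{c}{\text{Law B}}\\
u&y&\text{prob.}&\bar h\\\hline
1+\eps&+1&1/7&1\\
1-\eps&+1&2/7&1\\
1-3\eps&+1&1/7&1-4\eps\\
1-\eps&-1&2/7&1-\eps\\
1-3\eps&-1&1/7&1-3\eps
\end{array}
\]
Under both laws we have $|h-u|\le2$ and $|\bar h-u|\le\eps$, as well as
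\begin{equation}\label{eq:facts}
\E[(h-1)y]=\frac\eps7,\qquad\Prob[h=-1\mid u,y]\le2\eps,\qquad\E[(h-u)^2\mid u,y]\le9\eps.
\end{equation}
The class $\H$ consists of the single expert $x\mapsto h_x$.

\paragraph{The Weak Learner.}
A copy is initially \emph{masked}, and answers a query $x$ with a fresh random sign of mean $\gamma u_x$. It keeps the sum $D$ of $\gamma z(h_x-u_x)$ over the labeled examples $(x,z)$ that it has received. Once $D>R-1$, it becomes \emph{unmasked} for good, and from then on answers with mean $\gamma h_x$.

Against any adversary, the expectation in Definition~\ref{def:awol} equals the expected value of $D$ at the time of unmasking, or at the end if the copy stays masked. Each term of $D$ is at most $2\gamma\le1$, so this value is at most $R$. Hence the learner is a $(\gamma,T)$-AWOL with regret $R$ for \emph{every} realization of the triples.

\paragraph{The Roles of the Two Laws.}
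By \eqref{eq:facts}, the expert beats the constant prediction $+1$ by $\eps/7$ per round. To catch up, the booster can try to infer $y_t$ from the masked answers, or it can try to unmask a copy. Lemma~\ref{lem:round} shows that the progress per call is at most $\kappa$ on the first task and at most $\lambda$ on the second, where
\begin{equation}\label{eq:rates}
(\kappa,\lambda)=(12\gamma^2\eps^2,\,0)\ \text{ under Law A},\qquad(\kappa,\lambda)=(0,\,32\gamma^3\eps^3)\ \text{ under Law B}.
\end{equation}

\paragraph{Notation.}
Let $\E_t$ and $\Prob_t$ condition on the booster's private randomness and on the triples and answers of all rounds before $t$. Let $n_t$ be the number of calls in round $t$, and let $z_t^i$ be the label given to $\W_i$, or $0$ if there is none. Let $\mathcal E_t$ be the event that all copies are masked at the start of round $t$. This event is determined by the earlier rounds. On $\mathcal E_t$, given $(u_t,y_t)$, the answers in round $t$ are i.i.d.\ with mean $\gamma u_t$ and independent of $h_t$. Finally, let $q$ be the probability that some copy is ever unmasked.

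\begin{proposition}[Regret Before Unmasking]\label{prop:regret}
The regret, averaged over the triples, is at least $T(\eps/7-2\kappa N-4\eps q)$.
\end{proposition}

\begin{proof}
Let $G_t=\one[\hat y_t=-1]$, so that $(h_t-\hat y_t)y_t=(h_t-1)y_t+2G_ty_t$. The first term has mean $\eps/7$. On $\mathcal E_t$, Lemma~\ref{lem:round}(a) gives $2\E_t[G_ty_t]\ge-\kappa\E_t[n_t]$.

Outside $\mathcal E_t$, consider a modified round in which the unmasked copies answer with mean $\gamma$. Couple it to the real round so that the two agree when $h_t=1$, and let $G_t'$ and $n_t'$ be the modified quantities. The answers of unmasked copies now act as private randomness, so Lemma~\ref{lem:round}(a) applies to $G'_t$. Moreover $n_t'$ is independent of $h_t$ given $(u_t,y_t)$, so \eqref{eq:facts} gives $\E_t[n_t]\ge\E_t[n_t'\one[h_t=1]]\ge\E_t[n_t']/2$. Thus
\[
2\E_t[G_ty_t]\ge2\E_t[G_t'y_t]-2\Prob[h_t=-1]\ge-2\kappa\E_t[n_t]-4\eps.
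\]
Sum over $t$, using $\sum_t\E[n_t]\le NT$ and $\Prob[\mathcal E_t]\ge1-q$.
\end{proof}

\begin{proposition}[Unmasking Is Unlikely]\label{prop:mask}
If $R\ge\max\{12,\sqrt T\}$, then
\[
q\le\frac{4\lambda NT}{R}+5184\,\gamma^2\eps^2N.
\]
\end{proposition}

\begin{proof}
Define
\[
X_t^i=\one[\mathcal E_t]\,\gamma z_t^i(h_t-u_t),\qquad\Lambda=\lambda\sum_{t=1}^T\E_t[n_t],\qquad\sigma^2=9\gamma^2\eps.
\]
Then $|X_t^i|\le1$. Lemma~\ref{lem:round}(b) and \eqref{eq:facts} give, respectively,
\begin{equation}\label{eq:drift}
\E_t[X_t^i]\le\lambda\E_t[n_t],\qquad\E_t[(X_t^i)^2]\le\sigma^2\,\Prob_t[z_t^i\ne0].
\end{equation}
Thus the single quantity $\Lambda$ bounds the total drift of every copy. By Markov's inequality, $\Prob[\Lambda>R/4]\le4\lambda NT/R$.

Let $Z_t^i=\sum_{s\le t}(X_s^i-\E_s[X_s^i])$. This is a martingale with increments of absolute value at most $2$. Suppose that $\Lambda\le R/4$ and that $\W_i$ is among the first copies to be unmasked, at the end of round $t$. Then $Z_t^i>3R/4-1\ge R/2+2$. So $Z^i$ first reaches $R/4$, at a value below $R/4+2$, and afterwards rises by a further $R/4$.

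Let $k_i$ be the total number of labels given to $\W_i$. By Kolmogorov's maximal inequality for martingales, the first of these two events has probability at most $16\sigma^2\E[k_i]/R^2$. Given the history at that stopping time, the second has probability at most $16\sigma^2T/R^2$. Since $\sum_i\E[k_i]\le NT$, a union bound over all copies gives a total of at most
\[
\frac{256\,\sigma^4NT^2}{R^4}\le256\cdot81\,\gamma^4\eps^2N\le5184\,\gamma^2\eps^2N.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

It suffices to treat the three terms one at a time, each truncated at $T$. It also suffices to bound the average regret over a random instance, since some realization attains the average.

\medskip\noindent\textit{The term $R/\gamma$.}
Here a simpler instance works. Let the $h_t$ be independent uniform signs, let $y_t=h_t$, and put $k=\min\{T,\lfloor R/\gamma\rfloor\}$. The weak learner answers with fair coins until it has received $k$ labels, and with mean $\gamma h_x$ afterwards. Its regret is at most $\gamma k\le R$. In the first $k$ rounds every answer is a fair coin, so $\hat y_t$ is independent of $y_t$. Later rounds contribute nonnegative regret. The average regret is therefore at least $k\ge\frac12\min\{T,R/\gamma\}$.

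If $R<12$, then $T\le R^2<12R$, and this bound is already $\Omega(T)$. Assume from now on that $R\ge12$.

\medskip\noindent\textit{The term $T/(\gamma^2N)$.}
Use Law A with $\eps=10^{-3}\min\{1,1/(\gamma^2N)\}$. Then $\lambda=0$ and $\gamma^2\eps^2N\le10^{-6}$, so Proposition~\ref{prop:mask} gives $q\le0.01$. Also $2\kappa N=24\gamma^2\eps^2N\le0.024\,\eps$. By Proposition~\ref{prop:regret}, the average regret is at least $\eps T/14$.

\medskip\noindent\textit{The term $(RT^2/N)^{1/3}/\gamma$.}
If $R\ge T/\sqrt N$, this term is at most $R/\gamma$. Otherwise use Law B with
\[
\eps=10^{-3}\min\Bigl\{1,\ \frac1\gamma\Bigl(\frac R{NT}\Bigr)^{1/3}\Bigr\}.
\]
Then $\gamma\eps\le10^{-3}/\sqrt N$ and $4\lambda NT/R\le128\cdot10^{-9}$, so again $q\le0.01$. As $\kappa=0$, the average regret is at least $\eps T/14$.\qed

\subsection{Three Coins}\label{sec:coins}

It remains to justify the rates in \eqref{eq:rates}. A \emph{procedure} is a possibly randomized algorithm that reads i.i.d.\ signs one by one and halts almost surely. We write $n$ for the number of signs it reads, and $\E_\mu$ for expectation when the signs have mean $\mu$.

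\begin{lemma}\label{lem:coins}
Let $|\mu|\le1/2$, $0\le\delta\le1/2$ and $\theta>0$. Every procedure with output $G\in[0,1]$ satisfies
\[
\theta^2\,\E_{\mu+\delta}[G]+\E_{\mu-\delta}[G]\ge2\theta\,\E_\mu\bigl[(1-4\delta^2n)G\bigr].
\]
\end{lemma}

\begin{proof}
Fix the private randomness of the procedure. For a sign $w$,
\[
\bigl(1+(\mu+\delta)w\bigr)\bigl(1+(\mu-\delta)w\bigr)=(1+\mu w)^2-\delta^2\ge(1-4\delta^2)(1+\mu w)^2.
\]
Hence the three probabilities of any complete transcript of length $n$ satisfy $P_{\mu+\delta}P_{\mu-\delta}\ge(1-4\delta^2)^nP_\mu^2$. By the AM--GM inequality,
\[
\theta^2P_{\mu+\delta}+P_{\mu-\delta}\ge2\theta(1-4\delta^2)^{n/2}P_\mu\ge2\theta(1-4\delta^2n)P_\mu.
\]
Multiply by the output and sum over all complete transcripts.
\end{proof}

\begin{lemma}\label{lem:round}
Draw $(u,y,h)$ from Law A or Law B, and run a procedure on signs of mean $\gamma u$.
\begin{enumerate}
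\item[(a)] If it has no other input and outputs $G\in[0,1]$, then $2\E[Gy]\ge-\kappa\E[n]$.
\item[(b)] If it also receives $y$ and outputs $z\in[-1,1]$, then $\E[\gamma z(h-u)]\le\lambda\E[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu=\gamma(1-\eps)$.

(a) Under Law B, the rows with equal values of $u$ cancel, leaving $\E[Gy]=\frac17\E_{\gamma(1+\eps)}[G]\ge0$. Under Law A, apply Lemma~\ref{lem:coins} with $\delta=\gamma\eps$ and $\theta=3$:
\begin{equation}\label{eq:lawA}
2\E[Gy]=\tfrac17\bigl(9\E_{\mu+\delta}[G]-4\E_\mu[G]+\E_{\mu-\delta}[G]\bigr)\ge\tfrac17\E_\mu\bigl[(2-24\delta^2n)G\bigr].
\end{equation}
Since $\E[n]\ge\frac27\E_\mu[n]$, the right side is at least $-12\delta^2\E[n]$.

(b) Given $(u,y)$, the output is independent of $h$, so we may replace $h$ by $\bar h$. Under Law A we have $\bar h=u$, and the expectation is zero. Under Law B only the rows with $y=+1$ contribute. Consider the procedure on input $y=+1$, and apply Lemma~\ref{lem:coins} with $G=(1+z)/2$, $\delta=2\gamma\eps$ and $\theta=1$:
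\[
\E[\gamma z(\bar h-u)]=-\frac{2\gamma\eps}7\bigl(\E_{\mu+\delta}[G]-2\E_\mu[G]+\E_{\mu-\delta}[G]\bigr)\le\frac{2\gamma\eps}7\cdot8\delta^2\E_\mu[n].
\]
The row $(u,y)=(1-\eps,+1)$ has probability $2/7$, so this is at most $32\gamma^3\eps^3\E[n]$.
\end{proof}

\paragraph{A Cap in Every Round.}
Suppose that a booster never makes more than $N$ calls in a round. Use Law A with $\eps=10^{-3}\min\{1,1/(\gamma\sqrt N)\}$. The right side of \eqref{eq:lawA} is then nonnegative, so we may take $\kappa=0$, and Proposition~\ref{prop:mask} still gives $q\le0.01$. The regret is thus $\Omega(\min\{T,T/(\gamma\sqrt N)\})$, as claimed in the introduction.

\section{Resampling and Anytime Weak Learners}\label{sec:ext}

Many weak learners offer more than Definition~\ref{def:awol} requires. We consider two common properties. The first saves memory and the second reduces the regret.

Call $\W$ \emph{resampleable} if its prediction is drawn, with fresh coins, from a distribution determined by the query and by the labeled examples received so far. Such a learner can be queried repeatedly without changing its state. Each query counts as a call.

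\begin{theorem}[A Single Copy]\label{thm:single}
If $\W$ is resampleable, then Theorem~\ref{thm:main} holds for a booster that keeps one copy of $\W$, with the constants $7$ and $9$ replaced by $8$ and $10$.
\end{theorem}

The weak learners of Section~\ref{sec:lower} are resampleable, so Theorem~\ref{thm:lower} shows that this rate is optimal as well.

For $d\ge1$, call $\W$ \emph{$d$-anytime} if it is a $(\gamma,n)$-AWOL with regret $\sqrt{dn}$ for every $n\le T$.

\begin{theorem}[Anytime Weak Learners]\label{thm:anytime}
Given a $d$-anytime weak learner and an integer $N\ge1$, there is a booster that makes at most $N$ calls in expectation in each round and satisfies
\[
\Reg=O\Bigl(\min\Bigl\{T,\ \frac{\sqrt{dT}}\gamma+\frac1\gamma\Bigl(\frac{dT^3}N\Bigr)^{1/4}+\frac T{\gamma^2N}\Bigr\}\Bigr).
\]
If $\gamma\le1/2$ and $d\ge64\ln(2\cdot10^6NT^2)$, then every black-box booster with at most $NT$ expected calls has regret at least a universal constant times this minimum, for some class, some $d$-anytime weak learner and some fixed sequence.
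\end{theorem}

For constant $\gamma$ and $d$ and for $N=T^{1/3}$, the upper bound is $O(T^{2/3})$, whereas the bound of \cite{bchm} is $O(T^{5/6})$.

\section{Discussion}

We have determined, up to a constant factor, the best regret that a black-box online agnostic booster can attain with a given number of calls, for $\gamma\le1/2$ and $R\ge\sqrt T$. The lower bound uses the fact that each copy is trained at most once per round, and only on the current instance. We do not know whether storing and replaying examples can improve the trade-off. The optimal rate as $\gamma$ approaches $1$ is also open.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:single}}

The training rule is a sampled version of the reduction in \cite{co,cut}. Let $\mu_t$ be the mean of the weak prediction on $x_t$, and put $v_t=y_t\mu_t/\gamma$. The booster predicts by running the race on fresh answers. With probability $\rho$ it then draws $M$ further answers and lets $\hat v_t$ be their average multiplied by $y_t/\gamma$. If $\hat v_t\le1$, it gives $(x_t,y_t)$ to the weak learner. In all other cases it gives no example. The expected number of calls is at most $\rho M+2L/\gamma$.

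For the analysis, define $\hat v_t$ in every round. Put $p_t=\one[\hat v_t\le1]$ and $b_t=h(x_t)y_t$. Checking both values of $p_t$ shows that $b_t-\clip(\hat v_t)\le p_t(b_t-\hat v_t)$. Since $\clip$ is $1$-Lipschitz,
\[
b_t-\clip(v_t)\le p_t(b_t-v_t)+2|\hat v_t-v_t|,\qquad\text{and}\qquad\E|\hat v_t-v_t|\le\frac1{\gamma\sqrt M}.
\]
The means $\mu_t$ are deterministic functions of the query and the training sequence. Definition~\ref{def:awol}, applied to the realized training sequence, therefore bounds the sum of $b_t-v_t$ over that sequence by $R/\gamma$. Taking expectations gives $\rho\,\E[\sum_tp_t(b_t-v_t)]\le R/\gamma$. Together with Lemma~\ref{lem:race}, this yields
\[
\Reg\le\frac R{\rho\gamma}+\frac{2T}{\gamma\sqrt M}+\frac T{\gamma L}.
\]
Now choose the parameters as in Subsection~\ref{sec:tune}.\qed

\subsection*{Proof of Theorem~\ref{thm:anytime}}

\textit{Upper bound.}
Random guessing has regret at most $T$, so we may assume $\gamma^2N>9$. Use the parameters \eqref{eq:params} with $B=\min\{\sqrt{NT/d},\gamma^2N^2\}$. Then
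\[
\frac1\rho\le\max\Bigl\{1,\ 6\sqrt{\frac T{dN}}\Bigr\}\le6T.
\]
Run Algorithm~\ref{alg:boost}, but replace each $\W_i$ by a fresh copy after every $n=\lceil\rho T\rceil\le7\rho T$ calls to it.

If position $i$ is called $k_i$ times, it uses at most $1+k_i/n$ copies. Whether a copy is ever used is decided before any of its answers are seen. Conditionally on being used, it has expected regret at most $\sqrt{dn}$. So Lemma~\ref{lem:weak} holds with $\sqrt{dn}\,(1+\E[k_i]/n)$ in place of $R$. Since $\frac1M\sum_i\E[k_i]\le NT/M\le3\rho T\le3n$, the average of these bounds over $i$ is at most $4\sqrt{dn}$. Equations \eqref{eq:vote} and \eqref{eq:pathwise} now give
\[
\Reg\le\frac4\gamma\sqrt{\frac{7dT}\rho}+\frac T{\gamma\sqrt B}+\frac{8T}{\gamma^2N}.
\]
Substituting the value of $B$ and the bound on $1/\rho$ proves the claim.

\medskip\noindent\textit{Lower bound.}
Use the instances of Subsection~\ref{sec:hard} with a new unmasking rule: a copy is unmasked if $D>\sqrt{dn}-1$ after its $n$th label. Up to and including that moment we have $D\le\sqrt{dn}$, so the learner is $d$-anytime. Proposition~\ref{prop:regret} and Equation~\eqref{eq:drift} do not depend on the threshold. We take either
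\begin{align*}
&\text{Law A with }\ \eps=10^{-3}\min\bigl\{1,\ 1/(\gamma^2N)\bigr\},\qquad\text{or}\\
&\text{Law B with }\ \eps=10^{-3}\min\bigl\{1,\ \gamma^{-1}\max\{(d/T)^{1/2},(d/(NT))^{1/4}\}\bigr\}.
\end{align*}
It suffices to prove $q\le0.01$ in both cases, since the average regret is then at least $\eps T/14$.

Let $\ell=\ln(2\cdot10^6NT^2)$, and fix a copy $i$ and an integer $n\le T$. Consider an adapted sequence $Y_t$ with $|Y_t|\le\one[z_t^i\ne0]$ and $\E_t[Y_t]\le a_t$, where $a_t\ge0$ is determined by the earlier rounds. For $0<\beta\le1/2$, the inequality $e^{x-x^2}\le1+x$ on $[-1/2,1/2]$ shows that
\[
\exp\Bigl(\sum_{s\le t}\bigl(\beta Y_s-\beta^2Y_s^2-\beta a_s\bigr)\Bigr)
\]
is a supermartingale. If $n\ge4\ell$, take $\beta=\sqrt{\ell/n}$ and apply Ville's maximal inequality. Except with probability $e^{-\ell}$, if copy $i$ receives an $n$th label in round $t$, then
\[
\sum_{s\le t}Y_s\le\sum_{s\le t}a_s+2\sqrt{n\ell}.
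\]
If $n<4\ell$, the same bound holds surely, because the left side is at most $n$.

We apply this twice. First take $Y_t=X_t^i$ and $a_t=\lambda\E_t[n_t]$. Then take $Y_t=\one[\mathcal E_t]\gamma z_t^i(h_t-\bar h_t)$ and $a_t=0$. The two sequences differ by at most $\gamma\eps$ per label. The copies are identical, so we may number them in order of first use. By Markov's inequality, more than $1000NT$ of them are used with probability at most $10^{-3}$. A union bound now shows that, except with probability $2\cdot10^{-3}$, for all $i$ and $n$ the sum of $X_t^i$ up to the $n$th label of copy $i$ is at most
\[
\min\{\Lambda,\gamma\eps n\}+2\sqrt{n\ell}\ \le\ \sqrt n\,\min\bigl\{\sqrt{\gamma\eps\Lambda},\ \gamma\eps\sqrt T\bigr\}+\frac{\sqrt{dn}}4.
\]

Under Law A we have $\Lambda=0$. Under Law B, either $\gamma\eps\sqrt T\le10^{-3}\sqrt d$, or $\E[\gamma\eps\Lambda]\le32(\gamma\eps)^4NT\le32\cdot10^{-12}d$. In every case the last minimum is at most $\sqrt d/4$, except with probability $10^{-3}$. All the sums are then at most $\sqrt{dn}/2\le\sqrt{dn}-1$, so no copy can be the first to be unmasked. Hence $q\le3\cdot10^{-3}$.\qed

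\end{document}
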